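# User-level Locally Private Convex Optimization with Fewer Users than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex optimization (SCO) under user-level local differential privacy (LDP), where each of $n$ users holds $m$ samples. On the $d$-dimensional Euclidean ball, Bassily & Sun (2023) showed that the optimal risk depends on $n$ and $m$ through $nm$, and that $o(d/\varepsilon^2)$ users achieve no nontrivial guarantee. We ask how users trade against samples on the $\ell_1$ ball, and find a different law.

For smooth losses, $m\le d^2$ and $\log^2 d\lesssim n\varepsilon^2\le d^{0.99}$, we determine the minimax excess risk up to constant factors. Unless the smoothness parameter is large, it is
$$\min\left\{1,\ \frac{\log d}{\sqrt{m\log (n\varepsilon^2)}}\right\}.$$
Polylogarithmically many users therefore suffice, but squaring $n\varepsilon^2$ is worth only as much as doubling $m$. For linear losses we also find the leading constant, which is $1/2$. Our protocols take one bit from each user, and our lower bounds allow arbitrary interaction.

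## 1. Introduction

User-level differential privacy protects all the data that one person contributes (Levy et al., 2021). In its local version there is no trusted server, and each user releases only about $\varepsilon^2$ bits of information, however much data they hold. Bassily & Sun (2023) studied SCO on the Euclidean ball in this model. For smooth losses and $n\gtrsim d/\varepsilon^2$, they obtained the optimal rate $\tilde\Theta(\sqrt{d/(nm\varepsilon^2)})$ and observed that users and samples are interchangeable in it. They also proved that with $o(d/\varepsilon^2)$ users the risk is constant for every $m$.

When the dimension exceeds the number of users, the usual remedy is an $\ell_1$ constraint. This works in the central model (Talwar et al., 2014; Asi et al., 2021). It fails under item-level LDP, even for linear losses (Duchi et al., 2014; Ullman, 2018).

There is evidence that it works again at the user level. Kent et al. (2024) and Ma et al. (2024) avoid polynomial dependence on $d$ in mean estimation and regression when the true parameter is sparse. Ghazi et al. (2021) use correlated sampling to make users agree on a hypothesis, which few users can then report. Their approach, combined with the replicable learner of Bun et al. (2023), gives risk of order $\log d/\sqrt m$ for linear losses. This bound does not improve with $n$, and it is worse than the $\sqrt{\log d/m}$ that one user achieves alone without privacy.

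This leads to our question: *on the $\ell_1$ ball, with fewer users than dimensions, how do users trade against samples?*

| Domain | Item-level LDP, $nm$ users | User-level LDP, $n$ users |
|---|---|---|
| $\ell_2$ ball | $\tilde\Theta\big(\sqrt{d/(nm\varepsilon^2)}\big)$ (Duchi et al., 2014) | $\Theta(1)$ (Bassily & Sun, 2023) |
| $\ell_1$ ball | $\tilde\Theta\big(\sqrt{d/(nm\varepsilon^2)}\big)$ (Duchi et al., 2014) | $\Theta\big(\log d/\sqrt{m\log(n\varepsilon^2)}\big)$† (Theorem 3.1) |

*Table 1.* Excess risk, capped at 1, for $R=L=1$ and $\log^2d\lesssim n\varepsilon^2\le d^{0.99}$. The entry marked † assumes $m\le d^2$ and smoothness $\beta\le\sqrt{n\varepsilon^2/m}$. Theorem 3.1 covers every $\beta$.

**Our contributions:** We show that *$m$ is interchangeable with $\log(n\varepsilon^2)$.* Our bounds match up to constants for every smoothness level, and up to a factor $1+o(1)$ for linear losses. We assume no sparsity and no gap between coordinates.

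One consequence is a separation between finding a solution and reporting one. With $m=\Theta(\log d/\alpha^2)$, every user can reach a small excess risk $\alpha$ alone, yet the server needs $d^{\Omega(1)}$ users to do so. With $n\varepsilon^2$ polylogarithmic in $d$, each user needs order $\log^2d/(\alpha^2\log\log d)$ samples, even for linear losses.

The upper bounds use correlated sampling in a regime where users rarely agree. The lower bounds use coordinates at many levels of quality, each level hidden by the more numerous level below it. An instance with a single good coordinate cannot give more than order $\sqrt{\log d/m}$.

## 2. Preliminaries

**Stochastic convex optimization.** Let $\Theta=\{\theta\in\mathbb R^d:\|\theta\|_1\le R\}$ with $d\ge2$. The loss $\ell(\cdot,z)$ is convex, and for all $z$ and $\theta,\theta'\in\Theta$ it satisfies:

- **Lipschitzness:** $\|\nabla\ell(\theta,z)\|_\infty\le L$.
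- **Smoothness:** $\|\nabla\ell(\theta,z)-\nabla\ell(\theta',z)\|_\infty\le\beta\|\theta-\theta'\|_1$.

Each user independently holds $S=(Z_1,\dots,Z_m)\sim P^m$. With $F(\theta)=\mathbb E_{Z\sim P}\,\ell(\theta,Z)$, the excess risk of $\hat\theta\in\Theta$ is $F(\hat\theta)-\min_\Theta F$.

**Local privacy at user level.** Users write messages on a public transcript, which also contains public coins. A message may depend on its sender's data and private coins, and on the transcript so far. A user may speak many times. The output is computed from the transcript.

**Definition 2.1.** A protocol is *user-level $\varepsilon$-LDP* if replacing one user's entire dataset changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$.

We write $\mathcal R$ for the minimax expected excess risk of such protocols. Our algorithms access the data only through the following standard primitive.

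**Lemma 2.2** (Frequency estimation; cf. Bassily & Smith, 2015)**.** *Let $\varepsilon\le1$, and let users hold i.i.d. votes in $[N]\cup\{\bot\}$. With one $\varepsilon$-LDP bit from each of $\lceil18\log(2N/\gamma)/(\varepsilon\zeta)^2\rceil$ users, the probabilities of all $j\in[N]$ can be estimated within $\zeta$, except with probability $\gamma$.*

*Proof.* User $i$ receives a public uniformly random sign vector $\sigma_i$ and sends $\sigma_i(\text{vote})$, flipped with probability $1/(1+e^\varepsilon)$. This bit times $\sigma_i(j)\frac{e^\varepsilon+1}{e^\varepsilon-1}$ is an unbiased estimate of the probability of $j$, bounded by $3/\varepsilon$. Apply Hoeffding's inequality and a union bound. □

**Additional notation.** Throughout, $\varepsilon\in(0,1]$ and $k:=n\varepsilon^2$. Logarithms are natural, and $c,C$ denote positive universal constants.

## 3. Our results and techniques

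**Smooth losses.** Our main result gives the minimax rate for every $\beta\ge0$.

**Theorem 3.1.** *There is a universal constant $C_0$ such that, if $m\le d^2$ and $C_0\log^2d\le k\le d^{0.99}$, then*
$$\mathcal R=\Theta\left(\min\left\{LR,\ \frac{LR\log d}{\sqrt{m\log\kappa}}+\frac{\beta R^2\log d}{k}\right\}\right),\qquad \kappa:=\log d+\frac{k}{1+\beta R\sqrt m/L}.$$

If $\beta\le (L/R)\sqrt{k/m}$, then $\log\kappa=\Theta(\log k)$ and the smoothness term is negligible, which gives Table 1. Letting $\beta$ grow shows that smoothness is necessary for any nontrivial guarantee in this range of $k$.

**Linear losses.** When $\beta=0$, the task is to select a nearly best vertex of $\Theta$. Here we can identify the constant.

**Theorem 3.2.** *Let $\beta=0$ and $m\le d^2$. Let $d\to\infty$ with $\log\log d=o(\log k)$, $\log k=o(\log d)$ and $\log^2d=o(m\log k)$. Then*
$$\mathcal R=(1+o(1))\,\frac{LR\log d}{2\sqrt{m\log k}},$$
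*and a one-round protocol attains this risk.*

In this regime, excess risk $\alpha LR$ takes $n\varepsilon^2=\exp\big((1+o(1))\frac{\log^2d}{4m\alpha^2}\big)$, with or without interaction.

**Parameter requirements.** We do not determine the rate up to constants for $k>d^{0.99}$. For large $d$ and any $k$, Proposition A.2 with $s=H=1$ gives
$$\mathcal R=\Omega\Big(LR\min\big\{1,\sqrt{\log(1+d/k)/m}\big\}\Big),$$
which becomes the Euclidean rate once $k\ge d$. The assumption $m\le d^2$ is used only to absorb failure events of probability $O(1/d)$. The lower bounds hold for all $m$.

### 3.1. Our technique: rare agreement

In the *selection* problem, samples lie in $[-1,1]^N$ and have mean $\mu$, with arbitrary dependence between coordinates. The goal is to find an index $j$ with small *gap* $\max_i\mu_i-\mu_j$. A user whose samples have average $X$ forms the weights of the exponential mechanism (McSherry & Talwar, 2007):
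$$w_j=\frac{e^{\lambda X_j}}{\sum_ie^{\lambda X_i}},\qquad\lambda=u\sqrt m. \tag{1}$$
An index of non-negligible weight has empirical gap at most about $\log N/\lambda$.

For constant $u$, correlated sampling from these weights makes a constant fraction of users agree. We take $u$ large, so that two users almost always disagree. The next theorem implies that some index can still collect a fraction of about $e^{-u^2/8}$ of the votes. Detecting it takes $k\approx e^{u^2/4}$, which permits $u\approx2\sqrt{\log k}$.

**Theorem 3.3.** *Let $\bar w_j=\mathbb Ew_j$.*

*(a) For every $u>0$, we have $\mathbb Ew_j^2\le e^{8u^2}\bar w_j^2$ and $\mathbb E[1/w_j]\le e^{8u^2}/\bar w_j$. Moreover, $\Pr(w_j\ge\bar w_j/2)\ge e^{-8u^2}/4$.*

*(b) If $u\to\infty$ and $u/\sqrt m\to0$, there are numbers $\nu_j\in[0,1]$ such that*
$$\sum_j\nu_j\ge e^{-o(u^2)}\qquad\text{and}\qquad\Pr(w_j\ge\nu_j)\ge e^{-u^2/8-o(u^2)}\ \text{ for all }j.$$
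*The $o(\cdot)$ terms depend only on $u$ and $m$.*

For the lower bound, we give the coordinates means $0,a,2a,\dots$, with each level $\Delta$ times rarer than the one below. A protocol can notice a one-level increase in only about $ke^{ma^2}$ coordinates. If $\Delta$ is much larger than this, it almost always returns a coordinate of level zero. Its gap is then about
$$\frac{a\log d}{\log k+ma^2},$$
and the choice $ma^2=\log k$ matches the upper bound. Appendix A gives the proof.

### 3.2. Proof of Theorem 3.3

**Part (a).** Changing one sample changes $\log w_j$ by at most $4\lambda/m$. Put $g_j=\exp(\mathbb E\log w_j)$. The moment generating function form of McDiarmid's inequality gives $\mathbb Ew_j^q\le g_j^qe^{2q^2u^2}$ for all real $q$. In particular, $g_j\le\bar w_j\le g_je^{2u^2}$. Taking $q=2$ and $q=-1$ proves the moment bounds, and the Paley–Zygmund inequality gives the last claim.

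**Part (b).** Put $\xi_j(S)=\sqrt m(X_j-\mu_j)$ and $\Phi(S)=\log\sum_ie^{\lambda X_i}$, so that
$$\log w_j=\lambda\mu_j+u\xi_j-\Phi.$$
Draw $S\sim P^m$, then $J\sim w(S)$, then an integer $Y$ with $\Pr(Y=y\mid S,J)\propto e^{-|y-\xi_J(S)|}$. For an outcome $\omega=(j,y)$, let $\pi(\omega)$ be its probability. Let $Q_\omega$ be the conditional law of $S$, and put $I_\omega=\mathrm{KL}(Q_\omega\|P^m)$.

Let $\rho$ range over the multiples of $1/\lceil u\rceil$ in $[0,1]$. Obtain $S^\rho$ from $S$ by independently keeping each sample with probability $\rho$ and otherwise redrawing it from $P$. Unconditionally, $S^\rho\sim P^m$. Let $Q_\omega^\rho$ be its law given $\omega$.

*Step 1: resampling reduces the divergence quadratically.* We claim that
$$\mathrm{KL}(Q^\rho_\omega\|P^m)\le(1+o(1))\rho^2I_\omega. \tag{2}$$
Changing one sample changes $\Pr(\omega\mid S)$ by a factor of at most $e^{4(u+1)/\sqrt m}=1+o(1)$. So under $Q_\omega$, the law of $Z_i$ given $Z_{<i}$ has density $1+g$ with respect to $P$, where $\sup|g|=o(1)$. The $i$th sample of $S^\rho$, given $Z_{<i}$, has density $1+\rho g$. The divergences of these two laws from $P$ are $(\frac12+o(1))\mathbb E_Pg^2$ and $(\frac12+o(1))\rho^2\mathbb E_Pg^2$.

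Given $Z_{<i}$, the $i$th sample of $S^\rho$ is independent of the earlier samples of $S^\rho$. By convexity, conditioning on $Z_{<i}$ in place of those samples can only increase the $i$th term of the chain rule. Summing over $i$ proves (2).

*Step 2: typical outcomes.* Define
$$\begin{aligned}D_\rho&=\log w_J(S^\rho)-(\lambda\mu_J+u\rho Y-\mathbb E\Phi)\\&=u\big(\xi_J(S^\rho)-\rho\,\xi_J(S)\big)+u\rho\big(\xi_J(S)-Y\big)-\big(\Phi(S^\rho)-\mathbb E\Phi\big).\end{aligned}$$
Given $(S,J)$, the first bracket has mean zero and variance at most 1, and the second has second moment $O(1)$. The third has variance at most $u^2$ by bounded differences. Hence $\mathbb ED_\rho^2=O(u^2)$.

By Cauchy–Schwarz, part (a) and Hoeffding's inequality,
$$\Pr(|\xi_J(S)|>5u)\le\sum_j\bar w_je^{4u^2}\big(2e^{-25u^2/2}\big)^{1/2}=o(1).$$
Call $\omega=(j,y)$ *good* if
$$\sum_\rho\mathbb E[D_\rho^2\mid\omega]\le Cu^3,\qquad\mathbb E\big[|y-\xi_j(S)|\bigm|\omega\big]\le C,\qquad|y|\le6u.$$
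By Markov's inequality, good outcomes have total probability at least $1/2$ when $C$ and $u$ are large.

*Step 3: choosing $\rho$.* Fix a good $\omega=(j,y)$ and put $x=\sqrt{2I_\omega}$. Since $\mathbb Ee^{t\xi_j}\le e^{t^2/2}$ under $P^m$, the Donsker–Varadhan inequality gives $\mathbb E[\xi_j(S)\mid\omega]\le x$. Thus $y\le x+C$. Since $\Pr(\omega\mid S)\le w_j(S)$, the bound on $D_1$ gives
$$x^2/2\le\mathbb E[\log w_j(S)\mid\omega]-\log\pi(\omega)\le\lambda\mu_j+uy-\mathbb E\Phi-\log\pi(\omega)+O(u^{3/2}).$$
Consequently,
$$\log w_j(S^\rho)\ge\log\pi(\omega)+x^2/2-u(1-\rho)x+D_\rho-O(u^{3/2}).$$

Take the smallest grid point $\rho\ge1-x/(2u)$. Then $u(1-\rho)x\le x^2/2$. We also have $\rho x\le u/2+2$, because $\rho=0$ if $x\ge2u$, and otherwise $\rho x\le x-x^2/(2u)+2$.

By Chebyshev's inequality for $D_\rho$, the event $B=\{w_j\ge\pi(\omega)e^{-2u^{7/4}}\}$ has $Q_\omega^\rho(B)=1-o(1)$. Data processing and (2) yield
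$$Q_\omega^\rho(B)\log\frac1{P^m(B)}\le\mathrm{KL}(Q_\omega^\rho\|P^m)+\log2\le\frac{u^2}8+o(u^2).$$
So $P^m(B)\ge e^{-u^2/8-o(u^2)}$.

Finally, set $\nu_j=e^{-2u^{7/4}}\max\{\pi(j,y):(j,y)\text{ good}\}$, with $\nu_j=0$ if there is no such $y$. At most $12u+1$ values of $y$ occur in good outcomes, so $\sum_j\nu_j\ge e^{-2u^{7/4}}/(24u+2)$. □

## 4. User-level private selection

Both protocols use the same voting rule, a form of correlated sampling. The server publishes independent uniform thresholds $U_1,\dots,U_N\in[0,1]$. A user *flags* every $j$ with $U_j\le w_j$. The user then *votes* for a uniformly random flagged index, or for $\bot$ if there is none.

**Lemma 4.1.** *Suppose $\nu_j\in[0,1]$ satisfy $\sum_j\nu_j\ge\eta$ and $\Pr(w_j\ge\nu_j)\ge p>0$ for all $j$. With probability at least $(1-e^{-\eta})/2$ over $U$, some index has vote probability at least $p/4$.*

*Proof.* With probability at least $1-e^{-\eta}$, some $j$ has $U_j\le\nu_j$. Condition on the smallest such $j$. For $i\ne j$, we still have $\Pr(U_i\le x)\le x$. Hence any fixed dataset flags at most two indices in expectation.

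Let $G=\{w_j\ge\nu_j\}$, an event on which $j$ is flagged. By Markov's inequality, with probability at least $1/2$ over $U$, the expected number of flags given $G$ is at most 4. Jensen's inequality then shows that $j$ has vote probability at least $\Pr(G)/4$. □

### 4.1. Selection in one round

**Proof of the upper bound in Theorem 3.2:** Represent a sample $z$ by the vector $(-\langle\nabla\ell(0,z),v\rangle/LR)_v$, indexed by the $N=2d$ vertices $v$ of $\Theta$. The excess risk of a vertex is $LR$ times its gap.

Fix $\zeta\in(0,1)$ and set $u^2=(4-\zeta)\log k$. Then $u^2/m\le4\log^2d/(m\log k)\to0$. By Theorem 3.3(b), Lemma 4.1 applies with $\eta=k^{-o(1)}\le1$ and $p=e^{-u^2/8-o(u^2)}$.

Run $T=\lceil4\log d/\eta\rceil$ independent votes in parallel on disjoint groups of users. In each, estimate all vote probabilities within $p/16$, with failure probability $1/(dT)$. Since $\log d=k^{o(1)}$, this takes $k^{1-\zeta/4+o(1)}/\varepsilon^2\le n$ users. Return any $j$ that, in some vote, has $U_j\ge\eta/(100N)$ and estimate at least $p/8$. If there is none, return an arbitrary vertex.

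With probability at least $(1-e^{-\eta})/2-\eta/100\ge\eta/4$, a given vote has an index with $U_j\ge\eta/(100N)$ and vote probability at least $p/4$. So except with probability $2/d$, all estimates are accurate and some index qualifies.

A qualifying $j$ then has vote probability at least $p/16$. Every user who votes for it has
$$X_j\ge X_{j^*}-\frac{\log(100N/\eta)}\lambda,$$
where $j^*$ maximizes $\mu$. By Hoeffding's inequality for $X_j-X_{j^*}$, the gap of $j$ is at most
$$\frac{\log(100N/\eta)}{\lambda}+\sqrt{\frac{8\log(16/p)}m}=\frac{\log d+O(\log k)}{\sqrt{(4-\zeta)m\log k}}.$$
The failure event contributes at most $4LR/d\le4LR/\sqrt m$, which is of lower order. Since $\zeta$ is arbitrary, the claim follows. □

### 4.2. Selection in two rounds

The preceding protocol multiplies the cost of detecting a rare vote by the cost $\log N$ of naming an index. Theorem 3.1 requires these costs to add. We therefore first detect only a short hash of a popular index. Within its hash bucket, most users can recognize that index.

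**Algorithm 1** (Two-round selection)

**Input:** $2\le b\le N$ and $\gamma\le0.01$.

1. Use the weights (1) with $u^2=\frac18\log b$. Set $K_1=1600b^2$, $K_2=10bK_1$ and $D=\lceil1000K_1K_2\rceil$.
2. Publish $U$ and a uniformly random function $h:[N]\to[D]$. Return FAIL if $\min_jU_j<1/(100N)$.
3. A first group of users votes. Estimate the distribution of $h(\text{vote})$, with $h(\bot)=\bot$, within $1/(64b)$ and with failure probability $0.01$. Choose the bucket in $[D]$ with the largest estimate.
4. Each user in a second group reports $j$ if it is the only index in that bucket with $U_j\le K_2w_j$, and reports $\bot$ otherwise. Estimate the report probabilities within $1/4$, with failure probability $\gamma$.
5. **Return** an index with estimate at least $1/2$, or FAIL if there is none.

**Theorem 4.2.** *With Lemma 2.2 used for both estimates, Algorithm 1 is user-level $\varepsilon$-LDP and takes $O((b^3+\log(N/\gamma))/\varepsilon^2)$ users. It returns an index with probability at least $1/8$. The probability that it returns an index with gap larger than $C\log N/\sqrt{m\log b}$ is at most $\gamma$.*

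*Proof.* Privacy and the number of users follow from Lemma 2.2.

Suppose that Step 4 is accurate and $j$ is returned. Then a user reports $j$ with probability at least $1/4$, and such a user has $w_j\ge1/(100NK_2)$. Since $\mathrm{Var}(X_j-X_{j^*})\le4/m$, Chebyshev's inequality bounds the gap of $j$ by
$$\frac{\log(100NK_2)}\lambda+\frac4{\sqrt m}\le\frac{C\log N}{\sqrt{m\log b}}.$$

It remains to show that an index is returned with probability at least $1/8$. Call $j$ a *candidate* if $U_j\le K_1\bar w_j$, and consider three events determined by $(U,h)$.

(i) *Some index has vote probability at least $1/(16b)$.* By Theorem 3.3(a) and Lemma 4.1 with $\nu_j=\bar w_j/2$, this has probability at least $0.19$.

(ii) *Non-candidates have total vote probability at most $1/(64b)$.* The expectation of this total is at most
$$\sum_j\mathbb E(w_j-K_1\bar w_j)_+\le\sum_j\frac{\mathbb Ew_j^2}{4K_1\bar w_j}\le\frac1{6400b}.$$
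So the event has probability at least $0.99$.

(iii) *A user has a collision with probability at most $0.1$.* A collision is a pair $i\ne j$ with $j$ a candidate, $U_i\le K_2w_i$ and $h(i)=h(j)$. The expected number of collisions is at most $K_1K_2/D\le0.001$. So this event also has probability at least $0.99$.

With probability at least $0.19-0.05>1/8$, all three events hold, Step 2 passes, and both estimates are accurate. By (i) and (ii), the chosen bucket then contains a candidate $j$. Theorem 3.3(a) gives
$$\Pr(U_j>K_2w_j)\le\Pr(1/w_j>10b/\bar w_j)\le0.1.$$
Together with (iii), this shows that $j$ is reported with probability at least $0.8$. Its estimate therefore exceeds $1/2$. □

## 5. User-level LDP-SCO with smooth losses

We use Algorithm 1 as the linear oracle of the Frank–Wolfe method. The analysis with an inexact oracle is standard (Jaggi, 2013), and Talwar et al. (2014) combined this method with private selection in the central model.

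**Algorithm 2** (User-level LDP Frank–Wolfe)

**Input:** $n$ users and the parameters $\varepsilon,L,R,\beta$.

1. Set $b=2\kappa^{1/6}$, $\gamma=d^{-2}$, $\theta_0=0$ and $t=0$. Split the users into $T=\Theta(k/(\sqrt\kappa+\log d))$ disjoint batches, each large enough for Algorithm 1.
2. For each batch in turn:
   - Run Algorithm 1 on the vectors $(-\langle\nabla\ell(\theta_t,z),v\rangle/LR)_v$, indexed by the $2d$ vertices of $\Theta$.
   - If it returns a vertex $v$, set $\theta_{t+1}=\theta_t+\frac2{t+2}(v-\theta_t)$ and increase $t$ by one.
3. **Return** $\theta_t$.

**Proof of the upper bound in Theorem 3.1:** Each user sends at most one randomized bit, so the protocol is private. The bound $LR$ is attained by returning $0$, so we only need to prove the other bound.

Except with probability $T\gamma\le1/d$, every returned vertex minimizes $\langle\nabla F(\theta_t),\cdot\rangle$ over $\Theta$ to within
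$$\alpha:=\frac{CLR\log d}{\sqrt{m\log\kappa}}.$$
On this event, convexity and smoothness show that $e_t=F(\theta_t)-\min_\Theta F$ satisfies
$$e_{t+1}\le\frac t{t+2}\,e_t+\frac{2\alpha}{t+2}+\frac{8\beta R^2}{(t+2)^2}.$$
By induction, $e_t\le\alpha+8\beta R^2/(t+2)$ for $t\ge1$.

Given the past, each batch produces a step with probability at least $1/8$. By the Chernoff bound, at least $T/16$ steps are taken, except with probability $e^{-T/64}$. Since $\kappa\le2k$ and $k\ge C_0\log^2d$, we have $T\ge64\log d$. The expected excess risk is therefore at most
$$\alpha+\frac{128\beta R^2}T+\frac{4LR}d.$$
Finally,
$$\frac{\beta R^2}T\le\frac{C\beta R^2\kappa}k\le C\left(\frac{\beta R^2\log d}k+\frac{LR}{\sqrt m}\right),$$
and $LR/d\le LR/\sqrt m=O(\alpha)$. □

## References

Acharya, J., Canonne, C. L., Sun, Z., and Tyagi, H. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.

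Andoni, A., Croitoru, D., and Pătraşcu, M. Hardness of nearest neighbor under L-infinity. *FOCS*, 2008.

Asi, H., Feldman, V., Koren, T., and Talwar, K. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.

Bassily, R. and Smith, A. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.

Bassily, R. and Sun, Z. User-level private stochastic convex optimization with optimal rates. *ICML*, 2023.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., and Sorrell, J. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

Duchi, J. and Rogers, R. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

Duchi, J. C., Jordan, M. I., and Wainwright, M. J. Privacy aware learning. *Journal of the ACM*, 2014.

Ghazi, B., Kumar, R., and Manurangsi, P. User-level differentially private learning via correlated sampling. *NeurIPS*, 2021.

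Jaggi, M. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

Kent, A., Berrett, T. B., and Yu, Y. Rate optimality and phase transition for user-level local differential privacy. Preprint, 2024.

Levy, D., Sun, Z., Amin, K., Kale, S., Kulesza, A., Mohri, M., and Suresh, A. T. Learning with user-level privacy. *NeurIPS*, 2021.

Ma, Y., Jia, K., and Yang, H. Better locally private sparse estimation given multiple samples per user. arXiv:2408.04313, 2024.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Talwar, K., Thakurta, A., and Zhang, L. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.

Ullman, J. Tight lower bounds for locally differentially private selection. Preprint, 2018.

## A. Proofs of the lower bounds

By rescaling, we take $L=R=1$ and write $\beta$ for $\beta R/L$. Choosing $C_0$ large lets us assume that $d$ exceeds any fixed constant.

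### A.1. An information bound

Let $\Pi_P$ be the law of the transcript when every user's samples come from $P$. The next lemma is a version of the contraction bounds of Duchi & Rogers (2019) and Acharya et al. (2023).

**Lemma A.1.** *Consider a user-level $\varepsilon$-LDP protocol on a finite sample space.*

*(a) For all $P,P'$, we have $\mathrm{KL}(\Pi_P\|\Pi_{P'})\le9k$.*

*(b) Suppose the functions $G_j=dP_j^m/dP^m-1$ are orthogonal in $L^2(P^m)$, with $\mathbb EG_j^2\le\chi$. Then $\sum_j\mathrm{KL}(\Pi_P\|\Pi_{P_j})\le9k\chi$.*

*Proof.* Grouping messages by sender, the density of a transcript $\tau$ given the data factors as $\prod_i\Lambda_i(\tau,S_i)$. Privacy gives $\Lambda_i(\tau,S)\le e^\varepsilon\Lambda_i(\tau,S')$. Define
$$1+\delta_i(\tau)=\frac{\mathbb E_{S\sim P'^m}\Lambda_i(\tau,S)}{\mathbb E_{S\sim P^m}\Lambda_i(\tau,S)}\in[e^{-\varepsilon},e^\varepsilon].$$
The measure $(1+\delta_i)\Pi_P$ is the transcript law when only user $i$ samples from $P'$. Hence $\mathbb E_{\Pi_P}\delta_i=0$. Using $-\log(1+\delta)\le-\delta+\delta^2/(1+\delta)$, we get
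$$\mathrm{KL}(\Pi_P\|\Pi_{P'})=-\sum_i\mathbb E_{\Pi_P}\log(1+\delta_i)\le e^\varepsilon\sum_i\mathbb E_{\Pi_P}\delta_i^2.$$
Since $e^\varepsilon(e^\varepsilon-1)^2\le9\varepsilon^2$, part (a) follows.

For (b), let $\delta_{ij}$ denote $\delta_i$ with $P'=P_j$, and put $f=\Lambda_i(\tau,\cdot)/\mathbb E_{P^m}\Lambda_i(\tau,\cdot)-1$. Then $|f|\le e^\varepsilon-1$ and $\delta_{ij}(\tau)=\mathbb E_{P^m}[fG_j]$. Bessel's inequality gives $\sum_j\delta_{ij}(\tau)^2\le\chi(e^\varepsilon-1)^2$. Substituting this into the preceding display proves (b). □

### A.2. The hard instances

Fix an integer $s\ge1$ and $A\in(0,1/2]$. Let $\varphi$ be the even convex function with $\varphi(0)=0$ and $\varphi'(x)=A\min\{1,(sx-1)_+\}$ for $x\ge0$. Define
$$\ell(\theta,z)=-\langle\theta,z\rangle+\sum_j\varphi(\theta_j). \tag{3}$$
This loss is $(\|z\|_\infty+A)$-Lipschitz and $As$-smooth. For $s=1$, it equals $-\langle\theta,z\rangle$ on $\Theta$.

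Suppose the samples have mean $\mu\in[0,A]^d$. For the output $\hat\theta$, put $W_j=\min\{|\hat\theta_j|,2/s\}$, so that $\sum_jW_j\le1$. Since $\varphi(x)\ge A(|x|-2/s)_+$,
$$F(\hat\theta)\ge-A\sum_{j:\mu_j>0}W_j. \tag{4}$$
We always have $\min F\le0$. If at least $s$ coordinates have mean $A$, then placing weight $1/s$ on $s$ of them shows that $\min F\le-A$.

The prior below has independent coordinates with rapidly thinning levels. Related product distributions appear in lower bounds for $\ell_\infty$ nearest neighbor search (Andoni et al., 2008).

**Proposition A.2.** *Let $H\ge1$ be an integer, let $A=Ha\le1/2$, and let $\eta\in(0,1/4]$. Suppose that*
$$\chi\ge e^{ma^2/(1-A^2)}-1,\qquad\Delta=\frac{2+36k\chi/s}\eta,\qquad d\ge\frac{8s\Delta^H}\eta.$$
*For the loss (3), every user-level $\varepsilon$-LDP protocol has expected excess risk at least $(1-2\eta)A$ on some distribution over $\{\pm1\}^d$.*

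*Proof.* Draw $v\in\{0,\dots,H\}^d$ with probability $\pi(v)\propto\Delta^{-\sum_jv_j}$. Let $P_v$ be the product distribution on $\{\pm1\}^d$ with mean $av$. Write $\Pi_v$ and $\mathbb E_v$ for the corresponding transcript law and expectation.

The number of coordinates at level $H$ is binomial, with mean at least $d\Delta^{-H}/2\ge4s/\eta$. By Chebyshev's inequality, it is at least $s$ with probability at least $1-\eta$. Thus $\mathbb E\min F\le-(1-\eta)A$.

Fix $v$. For $j$ with $v_j<H$, the function $G_j=dP_{v+e_j}^m/dP_v^m-1$ has mean zero and depends only on the $j$th coordinates of the samples. These functions are therefore orthogonal, and
$$\mathbb EG_j^2=\left(1+\frac{a^2}{1-a^2v_j^2}\right)^m-1\le\chi.$$
For densities $p,q$, we have $q\le2p+2(\sqrt p-\sqrt q)^2$ and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. Since $0\le W_j\le2/s$, it follows that
$$\mathbb E_{v+e_j}W_j\le2\,\mathbb E_vW_j+\frac4s\,\mathrm{KL}(\Pi_v\|\Pi_{v+e_j}).$$
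Summing over $j$ and applying Lemma A.1(b) gives
$$\sum_{j:v_j<H}\mathbb E_{v+e_j}W_j\le2+\frac{36k\chi}s=\eta\Delta.$$
Now use the identity $\pi(v+e_j)=\pi(v)/\Delta$:
$$\mathbb E\sum_{j:v_j\ge1}W_j=\frac1\Delta\sum_v\pi(v)\sum_{j:v_j<H}\mathbb E_{v+e_j}W_j\le\eta.$$
By (4), $\mathbb EF(\hat\theta)\ge-\eta A$, which completes the proof. □

### A.3. The lower bound in Theorem 3.2

Let $r=\log d/\sqrt{m\log k}$, which tends to zero. Take
$$s=1,\qquad a=\sqrt{\frac{\log k}m},\qquad\eta=\frac1{\log k},\qquad\chi=k^{1/(1-r^2)}.$$
Then $\Delta=k^{2+o(1)}$. Set
$$H=\left\lfloor\frac{\log(\eta d/8)}{\log\Delta}\right\rfloor=(1+o(1))\frac{\log d}{2\log k}.$$
We have $A=Ha=(1+o(1))r/2\le r$, so Proposition A.2 applies. The loss is linear and 1-Lipschitz on $\Theta$, and hence $\mathcal R\ge(1-o(1))r/2$. □

### A.4. The lower bound in Theorem 3.1

It suffices to treat the two terms separately.

**The sampling term.** Set
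$$\alpha=\min\left\{\frac12,\frac{\log d}{\sqrt{m\log\kappa}}\right\},\qquad s=\max\big\{1,\lfloor\min\{k,\beta/\alpha\}\rfloor\big\},\qquad t=2+\frac ks.$$
Since $\alpha\le\log d/\sqrt m$,
$$\frac ks\le2+2k\min\{1,\alpha/\beta\}\le2+\frac{4k\log d}{1+\beta\sqrt m}\le2+4\kappa^2.$$
Thus $\log t=O(\log\kappa)$.

Take $\eta=1/4$ and $\chi=t^{1/200}$. Then $\Delta\le144\,t^{1.005}$, and $s\Delta=O(k^{1.005})=O(d^{0.995})$. It follows that
$$H:=\left\lfloor\frac{\log(d/32s)}{\log\Delta}\right\rfloor\ge1.$$
Since $s\le d^{0.99}$, we also have $H\ge c\log d/\log t$.

Let $a=\min\{\alpha/H,\sqrt{\log t/(300m)}\}$. The hypotheses of Proposition A.2 hold, and $c\alpha\le A\le\alpha$. Either $s=1$ and the loss is linear on $\Theta$, or its smoothness is at most $As\le\beta$. Multiplying the loss by $2/3$ makes it 1-Lipschitz. Hence $\mathcal R\ge A/3=\Omega(\alpha)$.

**The smoothness term.** Assume $\beta>0$. Set $s=\lceil C_1k/\log d\rceil$ for a large constant $C_1$, and let $A=\min\{1/2,\beta/s\}$. Form $s$ disjoint blocks of $B=\lfloor d/s\rfloor\ge d^{1/200}$ coordinates each. Let $V$ contain one uniformly random coordinate from each block, and let every sample equal $A\mathbf 1_V$. The loss (3) is then 1-Lipschitz and $\beta$-smooth, and $\min F\le-A$.

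By Lemma A.1(a) and convexity, the mutual information between $V$ and the transcript is at most $9k$. For any fixed $W$, the inequality $B^x\le1+xB$ on $[0,1]$ gives
$$\mathbb E_V\exp\Big(\frac{s\log B}2\sum_{j\in V}W_j\Big)\le\prod_{\text{blocks}}\Big(1+\frac s2\sum_{j\in\text{block}}W_j\Big)\le e^{s/2}.$$
The Donsker–Varadhan inequality therefore yields
$$\mathbb E\sum_{j\in V}W_j\le\frac{18k/s+1}{\log B}\le\frac12$$
for large $C_1$ and $d$. By (4), $\mathcal R\ge A/2=\Omega(\min\{1,\beta\log d/k\})$. □
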